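\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{T^{\mathrm{same}}}
\newcommand{\Ti}{T^{\mathrm{ind}}}

\begin{document}
\title{Convex Domains with Infinitely Many\\ Brownian Coupling Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Brownian exit positions and times from two planar domains can be
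coupled by using one path or two independent paths. Take a bounded convex
domain, symmetric about the vertical axis, and shift one copy to the left
and another to the right. Boudabra conjectured that, for the quadratic
space-time cost, the cheaper coupling changes exactly once. We show that it
may never change, and that it changes infinitely often for some strictly
convex $C^1$ domains. No change occurs before the shift reaches the fraction
$1-1/\sqrt5$ of its maximal value. The comparison is decided by whether a
ratio of two mean exit times exceeds $3$. Suppose that the boundary has a
tangent where it crosses the horizontal axis. At the maximal shift, the ratio
tends to infinity if this tangent makes an angle less than $\pi/4$ with the
vertical, and to zero if the angle is greater. At the angle $\pi/4$, the
possible sets of limit points are exactly the closed subintervals of $[0,4]$.
We also show that the superiority of the same-path coupling for nested
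domains, known for $p=2$, fails for every other exponent $p\ge1$.
\end{abstract}

\tableofcontents

\section{Preliminaries}

Let $(Z_t)$ be a standard planar Brownian motion started at $0$, and let
$\tau_U$ be its exit time from a domain $U\ni0$. Boudabra, Becher and Haggui
\cite{BBH} used the exit pair $(Z_{\tau_U},\tau_U)$ to define a convergence of
domains suited to the planar Skorokhod embedding problem. Boudabra \cite{B}
then studied the transport of exit pairs for the cost $|z-w|^p+|t-s|^{p/2}$,
with particular attention to the following two plans.

\begin{defn}
Let $p\ge1$, let $U,V$ be bounded domains containing $0$, and let $Z'$ be an
independent copy of $Z$, with exit time $\tau'_V$ from $V$. The same-path and
independent costs are given by
\begin{align*}
\Ts_p(U,V)^p&=\E\bigl(|Z_{\tau_U}-Z_{\tau_V}|^p+|\tau_U-\tau_V|^{p/2}\bigr),\\
\Ti_p(U,V)^p&=\E\bigl(|Z_{\tau_U}-Z'_{\tau'_V}|^p+|\tau_U-\tau'_V|^{p/2}\bigr).
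\end{align*}
\end{defn}

For $p=2$, the comparison of these costs involves exit times only.

\begin{thm}[{\cite[Theorem 11 and Corollary 12]{B}}]\label{thm:source}
If $U,V$ are bounded simply connected domains containing $0$, then
\[
\Ti_2(U,V)^2-\Ts_2(U,V)^2=6\,\E(\tau_{U\cap V})-2\,\E(\tau_U\wedge\tau'_V).
\]
In particular, $\Ts_2(U,V)<\Ti_2(U,V)$ when $U\subset V$.
\end{thm}

One therefore expects the same path to be cheaper when the overlap is large,
and independent paths to be cheaper when it is small. The following family
was proposed in \cite{B} to make this precise.

\begin{defn}
Let $\K$ be the class of bounded convex domains $K$ that are symmetric about
the imaginary axis and scaled so that $K\cap\mathbb R=(-1,1)$. For $K\in\K$
and $0\le a<1$, put $L_a=(K+a)\cap(K-a)$ and
\begin{gather*}
\iota(a)=\Ti_2(K+a,K-a)-\Ts_2(K+a,K-a),\\
N(a)=\int_0^\infty\Pb(\tau_{K+a}>t)^2\,dt,\qquad
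D(a)=\E(\tau_{L_a}),\qquad R(a)=\frac{N(a)}{D(a)}.
\end{gather*}
A \emph{transition} is a change of sign of $\iota$.
\end{defn}

The exit times from $K+a$ and $K-a$ have the same law, so Theorem
\ref{thm:source} gives
\begin{equation}\label{eq:sign}
\operatorname{sign}\iota(a)=\operatorname{sign}\bigl(3-R(a)\bigr).
\end{equation}

\begin{conj}[{\cite[Section 8]{B}}]\label{conj}
For every $K\in\K$ there is a threshold $a^*\in(0,1)$ such that $\iota>0$ on
$(0,a^*)$ and $\iota<0$ on $(a^*,1)$.
\end{conj}

The model case in \cite{B} is the vertical strip, where a series computation
gives $a^*\approx0.852$. We know of no other work on the conjecture.

Both the existence and the uniqueness of the threshold turn out to fail.
Section \ref{sec:bounds} proves that $\iota>0$ on $[0,1-1/\sqrt5)$ for every
$K\in\K$, and exhibits a square and a disc with no transition. Section
\ref{sec:angle} describes $R(a)$ as $a\uparrow1$, where a tangent at angle
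$\pi/4$ is critical. Our main result, Theorem \ref{thm:main}, says that at
this angle $R$ can oscillate over any closed subinterval of $[0,4]$, and over
no other set. Since $3<4$, there can be infinitely many transitions. We also
find the order of boundary regularity that stops them from accumulating at
$a=1$. Section \ref{sec:nested} shows that the last assertion of Theorem
\ref{thm:source} is false for every $p\ge1$ other than $2$.

The main tool is an asymptotic formula for $N$ and $D$ that requires no Dini
condition on the boundary (Theorem \ref{thm:asymp}). Three classical ideas
enter its proof. The first is the distortion theory of strips of Ahlfors and
Warschawski (see \cite{W} and \cite[Chapter V]{GM}), of which we prove the
uniform version that we need. The second is the use of conditioned Brownian
motion to examine a boundary point, as in Burdzy's work on angular derivatives
\cite{Bu}. The third is the $r^2\log r$ solution of the Poisson equation in a
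right angle \cite{Gr}. The boundary behavior of the mean exit time in
nonsmooth convex sets has also been studied recently in \cite{BFM,vBN}, with
the different aim of maximizing its gradient.

We write $B(z,r)$ for an open disc and $\mathbb D=B(0,1)$. A subscript on $\E$
indicates a starting point other than $0$. Throughout,
\[
\eps=1-a .
\]
Each $K\in\K$ has the form $\{x+iy:|x|<w(y)\}$, where $w$ is concave on an
open interval and $w(0)=1$. Then $L_a=\{x+iy:|x|<w(y)-a\}$.

Both $N$ and $D$ are monotone functions of the domain $K+a$, homogeneous of
degree $2$ under dilations about $0$. A convex domain that is close to $K+a$
in the Hausdorff metric lies between two dilates of $K+a$ with factors close
to $1$. Hence $R$ is jointly continuous in $(K,a)$. We shall also use
Spitzer's theorem \cite{Sp}: the exit time from a wedge of opening $\gamma$
has a finite moment of order $\nu>0$ if and only if $2\nu\gamma<\pi$.

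Two statements with longer proofs are marked $\dagger$. They are proved in
Section \ref{sec:proofs}.

\section{Some bounds on the first transition}\label{sec:bounds}

We start with the part of Conjecture \ref{conj} that holds uniformly over $\K$.

\begin{thm}\label{thm:lower}
For every $K\in\K$ and $0\le a<1$,
\[
R(a)\le\frac12+\frac1{2(1-a)^2}.
\]
Hence $\iota(a)>0$ for $0\le a<1-1/\sqrt5=0.5527\ldots$
\end{thm}

\begin{proof}
Put $S(t)=\Pb(\tau_{K+a}>t)$ and $S_L(t)=\Pb(\tau_{L_a}>t)$. The second event
is the intersection of two events of probability $S(t)$, so $S_L\ge2S-1$.
Therefore $2S^2\le S(1+S_L)\le S+S_L$, and
\[
2N(a)\le\E(\tau_{K+a})+D(a).
\]
Let $u(z)=\E_z(\tau_K)$. The function $u(a-\bar z)-u(z)$ is harmonic in
$K\cap\{\Re z>a/2\}$ and nonnegative on its boundary. Evaluating at $z=a$
gives $\E(\tau_{K+a})=u(a)\le u(0)$. Finally, if $z\in K$ then
$(1-a)z\pm a\in K$ by convexity. Thus $(1-a)K\subset L_a$, and
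$(1-a)^2u(0)\le D(a)$.
\end{proof}

There is no corresponding upper bound on the first transition.

\begin{prop}\label{prop:square}
For the square $K=\{|x|+|y|<1\}$, one has $R(a)\le8/\pi$ for all $a\in[0,1)$.
In particular $\iota>0$ on $[0,1)$.
\end{prop}

\begin{proof}
Put $\delta=\eps/\sqrt2$. Since $L_a\supset B(0,\delta)$, we have
$D(a)\ge\delta^2/2$. The domain $K+a$ lies in a quadrant whose two sides are
at distance $\delta$ from $0$. A linear Brownian motion avoids the level
$\delta$ up to time $t$ with probability at most $\delta\sqrt{2/(\pi t)}$. By
independence of the two coordinates,
\[
N(a)\le\int_0^\infty\min\Bigl(1,\frac{2\delta^2}{\pi t}\Bigr)^2dt
=\frac{4\delta^2}{\pi}.\qedhere
\]
\end{proof}

Corners are not needed for this phenomenon. To see this we use two elementary
estimates, which will serve again in the next section.

\begin{lem}\label{lem:crude}
Let $\Omega$ be a convex domain containing $0$, and let $0<\delta\le M/2$.
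\begin{enumerate}
\item If $\Omega\subset B(0,M)$ and
$\operatorname{dist}(0,\partial\Omega)\le\delta$, then
\[
\int_0^\infty\Pb(\tau_\Omega>t)^2dt\le2\delta^2\bigl(1+\log(M/\delta)\bigr).
\]
\item If $\Omega$ contains a sector of opening $\gamma<\pi$ and radius $M$,
and $0$ lies on its bisector at distance $\delta$ from the vertex, then
$\E(\tau_\Omega)\ge\frac18M^2(\delta/M)^{\pi/\gamma}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $S(t)=\Pb(\tau_\Omega>t)$. Comparison with a half-plane gives
$S(t)\le\min(1,\delta/\sqrt t)$, which we use for $t\le M^2$. By the Markov
property, $\int_{M^2}^\infty S\le S(M^2)M^2/2$. Hence
$\int_{M^2}^\infty S^2\le\delta^2/2$, and the first assertion follows.

For the second, take polar coordinates at the vertex, with $\vartheta=0$ on the
bisector. The harmonic function $r^{\pi/\gamma}\cos(\pi\vartheta/\gamma)$
shows that $Z$ leaves the sector through its arc with probability at least
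$(\delta/M)^{\pi/\gamma}$. On the arc $|z|\ge M/2$, and the exit time $\tau$
of the sector satisfies $2\E(\tau)=\E(|Z_\tau|^2)$.
\end{proof}

\begin{prop}\label{prop:disc}
For the disc $K=B(ih,\sqrt{1+h^2})$ with $h$ sufficiently large, $\iota>0$ on
$[0,1)$.
\end{prop}

\begin{proof}
Let $h\ge20$ and $\delta=\operatorname{dist}(0,\partial(K+a))\le1$. The convex
set $L_a$ contains $B(0,\delta)$ and $B(ih,h-1)$. Consider a ray from
$-i\delta$ at angle at most $\pi/3$ from the upward vertical. Its point closest
to $ih$ lies in the second disc, at distance at least $h/2$ from $-i\delta$.
So $L_a$ contains a sector with vertex $-i\delta$, opening $2\pi/3$ and radius
$h/2$. Also $K+a\subset B(0,3h)$. Lemma \ref{lem:crude} gives
$R(a)\le C(\delta/h)^{1/2}\log(h/\delta)$, which tends to $0$ uniformly in $a$
as $h\to\infty$.
\end{proof}

\section{A critical angle}\label{sec:angle}

We now let $a\uparrow1$. If $K$ has a unique supporting line at $-1$, we call
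the angle $\phi\in[0,\pi/2)$ between this line and the vertical the
\emph{contact angle} of $K$. Otherwise we say that $K$ has a corner at $-1$.

\begin{thm}\label{thm:noncritical}
Let $K\in\K$. As $a\uparrow1$:
\begin{enumerate}
\item if $K$ has a corner at $-1$, then $R(a)$ has a finite limit;
\item if $\phi<\pi/4$, then $R(a)\to\infty$, so there is at least one transition;
\item if $\phi>\pi/4$, then $R(a)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
As $\eps\downarrow0$, the domains $(K+a)/\eps=(K+1)/\eps-1$ increase to the
open tangent cone $\mathcal C$ of $K$ at $-1$. By monotone convergence,
\[
\frac{N(a)}{\eps^2}\uparrow N_\infty=\int_0^\infty\Pb(\tau_{\mathcal C}>t)^2dt,
\qquad
\frac{D(a)}{\eps^2}\uparrow D_\infty=\E(\tau_{\mathcal C\cap\mathcal C^s})\in(0,\infty],
\]
where $\mathcal C^s$ is the mirror image of $\mathcal C$ in the imaginary axis.
At a corner, $\tau_{\mathcal C}$ has a finite moment of some order greater than
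$1/2$. Then $N_\infty<\infty$, which proves (1). If $\mathcal C$ is a
half-plane, then $N_\infty=\infty$, and $\mathcal C\cap\mathcal C^s$ is a strip
or a wedge of opening $2\phi$. For $\phi<\pi/4$ we get $D_\infty<\infty$, which
proves (2).

For (3), reflect $K$ in the real axis if necessary, so that
$m:=w'(0)=\tan\phi>1$. Fix $k\in(1,m)$. Choose $M>0$ with $w(y)\ge1+ky$ on
$[0,M]$ and $w(y)\ge1+2my$ on $[-M,0]$. For small $\eps$ and
$\delta=\eps/(3m)$, this gives $w(y)-a\ge k(y+\delta)$ on $[-\delta,M]$. So
$L_a$ contains a sector with vertex $-i\delta$, radius $M$ and opening
$\gamma=2\arctan k>\pi/2$. By Lemma \ref{lem:crude},
$D(a)\ge c\,\eps^{\pi/\gamma}$ while $N(a)=O(\eps^2\log(1/\eps))$.
\end{proof}

In the rest of this section $\phi=\pi/4$, and we may assume that $w'(0)=1$.
Both $N_\infty$ and $D_\infty$ now diverge logarithmically, so many scales of
the boundary contribute to $R$. Introduce the orthonormal vectors
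\[
\mathbf t=\frac{-1+i}{\sqrt2},\qquad \mathbf n=\frac{1+i}{\sqrt2}.
\]
There are $r_*\in(0,1)$ and a convex function $g\ge0$ on $[-r_*,r_*]$, with
$g(0)=g'(0)=0$, such that for $|x_1|,|x_2|\le r_*$,
\begin{equation}\label{eq:graph}
-1+x_1\mathbf t+x_2\mathbf n\in K\iff x_2>g(x_1).
\end{equation}
The two branches of the boundary are described by
\[
\xi(r)=\frac{g(r)}r,\qquad\eta(r)=\frac{g(-r)}r,\qquad0<r\le r_*.
\]
These functions are nondecreasing and tend to $0$ as $r\downarrow0$. For any
function $b\ge0$ with these two properties, set
\[
\I_b(\eps)=\int_\eps^{r_*}\exp\Bigl(-\frac1\pi\int_\eps^rb(\rho)\frac{d\rho}\rho\Bigr)\frac{dr}r .
\]
Extend $b$ by $+\infty$ beyond $r_*$ and put
$A(u)=\frac1\pi\int_0^ub(\eps e^v)\,dv$, so that
$\I_b(\eps)=\int_0^\infty e^{-A(u)}du$. For fixed $u$, $A(u)\to0$ as
$\eps\to0$. Moreover $A$ is convex with $A(0)=0$, so
$\lambda A(u)\le A(\lambda u)$ for $\lambda\ge1$. Consequently
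\begin{equation}\label{eq:I}
\lim_{\eps\to0}\I_b(\eps)=\infty,\qquad
\lambda^{-1}\I_b\le\I_{\lambda b}\le\I_b\quad(\lambda\ge1).
\end{equation}

\begin{thm}\label{thm:asymp}
$\dagger$ Let $K\in\K$ have contact angle $\pi/4$, with $\xi,\eta$ as above.
As $a\uparrow1$,
\[
N(a)\sim\frac2\pi\,\eps^2\,\I_{2\xi+2\eta}(\eps),\qquad
D(a)\sim\frac2\pi\,\eps^2\,\I_{8\xi}(\eps).
\]
\end{thm}

The two formulas treat the branches differently. In $N$ there are two
particles, and each can be killed by either branch. The domain $L_a$ is nearly
a right angle, bounded by two copies of the upper branch. Opening this angle by
$z\mapsto z^2$ doubles both angles and logarithmic lengths, which explains the
factor $8$. The lower branch does not affect $D$ to leading order.

\begin{cor}\label{cor:four}
If $K\in\K$ has contact angle $\pi/4$, then $\limsup_{a\uparrow1}R(a)\le4$. If
in addition $\xi(r)+\eta(r)=o(1/\log(1/r))$, then $R(a)\to1$.
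\end{cor}

\begin{proof}
By \eqref{eq:I}, $\I_{2\xi+2\eta}\le\I_{2\xi}\le4\I_{8\xi}$. Now let
$b(r)=o(1/\log(1/r))$. For each fixed $v\in(0,1)$, the inner integral in
$\I_b(\eps)$ tends to $0$ uniformly for $r\le\eps^v$. Hence
$\I_b(\eps)\sim\log(1/\eps)$. Apply this to $b=2\xi+2\eta$ and $b=8\xi$.
\end{proof}

\section{Domains with infinitely many transitions}\label{sec:many}

Convexity forces $\xi$ and $\eta$ to be monotone, but their quotient is free to
oscillate. We first explain how to obtain a domain from given $\xi$ and $\eta$.

Put $s=\log(1/r)$. Suppose that each of $\xi,\eta$ is a smooth positive
function $b$ of $s$ such that, for some constant $c>0$,
\begin{equation}\label{eq:admissible}
b_s=-(c+o(1))\frac bs,\qquad b_{ss}=O\Bigl(\frac b{s^2}\Bigr)\qquad(s\to\infty).
\end{equation}
Then $b\to0$, and for small $r$,
\begin{equation}\label{eq:convex}
\frac{d}{dr}(rb)=b-b_s\longrightarrow0,\qquad
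\frac{d^2}{dr^2}(rb)=\frac{b_{ss}-b_s}r\sim\frac{cb}{rs}>0 .
\end{equation}
So $g(r)=r\xi$, $g(-r)=r\eta$, $g(0)=0$ defines a strictly convex $C^1$
function near $0$. Place a short piece of its graph at $-1$ as in
\eqref{eq:graph}. Continue each end smoothly, with positive curvature, until it
meets the imaginary axis orthogonally, finishing with a circular arc. Together
with its mirror image, this curve bounds a domain $K\in\K$ with contact angle
$\pi/4$. Its boundary is $C^1$, and is $C^\infty$ with positive curvature away
from $\pm1$.

\begin{thm}\label{thm:main}
A set $J$ is the set of limit points of $R(a)$ as $a\uparrow1$, for some
$K\in\K$ with contact angle $\pi/4$, if and only if $J=[\lambda,\mu]$ with
$0\le\lambda\le\mu\le4$. The domain can be chosen strictly convex, with a $C^1$
boundary that is $C^\infty$ away from $\pm1$. Whenever $\lambda<3<\mu$, it has
infinitely many transitions.
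\end{thm}

\begin{proof}
Necessity follows from Corollary \ref{cor:four} and the continuity of $R$. For
sufficiency, let $\psi$ be a smooth real function with
$\psi'(v),\psi''(v)\to0$ as $v\to\infty$, and take
\[
\xi=s^{-1/2},\qquad\eta=s^{-1/2}e^{\psi(\log s)} .
\]
Both satisfy \eqref{eq:admissible} with $c=1/2$, so they define a domain $K$.

Let $b$ be $8\xi$ or $2\xi+2\eta$, viewed as a function of $r$, and now write
$s=\log(1/\eps)$. By monotonicity, $\I_b(\eps)\le\pi/b(\eps)$. By
\eqref{eq:admissible}, $b(\eps e^u)/b(\eps)\to1$ uniformly for
$0\le u\le s^{3/4}$. Since $s^{3/4}b(\eps)\ge s^{1/4}\to\infty$, it follows
that $\I_b(\eps)\sim\pi/b(\eps)$. Theorem \ref{thm:asymp} gives
\[
R(a)\sim\frac{8\xi(\eps)}{2\xi(\eps)+2\eta(\eps)}
=\frac4{1+\exp\psi\bigl(\log\log(1/\eps)\bigr)} .
\]
The lower and upper limits of $\psi$ can be prescribed freely in
$[-\infty,\infty]$, by letting $\psi$ move more and more slowly between
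suitable levels. This yields every interval $[\lambda,\mu]\subset[0,4]$. For
example, $\psi(v)=\log v\,\sin(\log v)$ yields $[0,4]$. The last assertion
follows from \eqref{eq:sign}.
\end{proof}

\begin{cor}
For every $n$, the class $\K$ contains a polygon with at least $n$ transitions.
It also contains a domain with real-analytic boundary of positive curvature
and at least $n$ transitions.
\end{cor}

\begin{proof}
Take a domain with infinitely many transitions, and points $a_0<\dots<a_n$ at
which $R-3$ is nonzero with alternating signs. These signs persist under small
Hausdorff perturbations within $\K$, and both kinds of domain are dense in $\K$.
\end{proof}

The next result locates the regularity at which transitions stop accumulating
at $a=1$. For a $C^1$ boundary, let $\omega$ be the modulus of continuity of
the unit tangent as a function of arclength.

\begin{thm}\label{thm:modulus}
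If $K\in\K$ has a $C^1$ boundary with $\omega(r)=o(1/\log(1/r))$, then $\iota$
has no zeros near $a=1$. It is negative there if $\phi<\pi/4$, and positive if
$\phi\ge\pi/4$. On the other hand, some strictly convex $K\in\K$ with
$\omega(r)=O(1/\log(1/r))$ has transitions accumulating at $a=1$.
\end{thm}

\begin{proof}
The first part follows from Theorem \ref{thm:noncritical} and Corollary
\ref{cor:four}. For the second, take
\[
\xi=\frac{4\pi}s,\qquad\eta=\frac\pi s\Bigl(1+\frac12\sin\log\log s\Bigr).
\]
These satisfy \eqref{eq:admissible} with $c=1$. By \eqref{eq:convex},
$0<g''(x)\le C/(|x|\log^2|x|)$ for small $x\ne0$. Integration gives
$\omega(r)=O(1/\log(1/r))$.

Suppose that $b=\pi\beta(s)/s$, where $\beta$ is bounded and positive and
$s\beta'(s)\to0$. Write $s=\log(1/\eps)$ and substitute $r=\eps^v$ in
$\I_b(\eps)$. For fixed $v\in(0,1)$, the exponent is
\[
-\int_{vs}^s\beta(u)\frac{du}u=\beta(s)\log v+o(1).
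\]
By bounded convergence, $\I_b(\eps)\sim s/(1+\beta(s))$. For $b=8\xi$ we have
$\beta=32$, and for $b=2\xi+2\eta$ we have $\beta=10+\sin\log\log s$. Hence
\[
R(a)=\frac{33}{11+\sin\log\log\log(1/\eps)}+o(1),
\]
which crosses the level $3$ infinitely often.
\end{proof}

\section{Nested domains and the exponent $p$}\label{sec:nested}

We turn to the last assertion of Theorem \ref{thm:source}, and test it with a
small inner domain.

\begin{prop}\label{prop:small}
$\dagger$
\begin{enumerate}
\item Let $p\ge1$. Let $f$ be univalent in a neighborhood of
$\overline{\mathbb D}$, with $f(0)=0$ and $f'(0)=1$, and put $V=f(\mathbb D)$.
As $r\downarrow0$,
\[
\Ti_p(r\mathbb D,V)^p-\Ts_p(r\mathbb D,V)^p=p\,r^2\,\Re J_p(f)+O(r^3),
\]
where
\[
J_p(f)=\frac1{2\pi}\int_0^{2\pi}|f(e^{i\vartheta})|^{p-2}f(e^{i\vartheta})e^{-i\vartheta}\,d\vartheta .
\]
\item Let $U=B(r/2,r)$ and $V=B(0,M)\setminus(-M,-1]$. If $r$ is small enough,
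and $M$ is large enough depending on $r$, then $\Ti_1(U,V)<\Ts_1(U,V)$.
\end{enumerate}
\end{prop}

For $p=2$, Cauchy's formula gives $J_2(f)=1$ for every $f$. At other exponents
the shape of $V$ matters.

\begin{thm}\label{thm:nested}
For every $p\ge1$ with $p\ne2$, there are a bounded simply connected domain $V$
and a disc $U$, with $0\in U\subset V$, such that
\[
\Ti_p(U,V)<\Ts_p(U,V).
\]
For $p<2$, the domain $V$ can be chosen starlike about $0$.
\end{thm}

\begin{proof}
The case $p=1$ is Proposition \ref{prop:small}(2). For $p>1$ it suffices to
find $f$ with $\Re J_p(f)<0$. Take
\[
f(\zeta)=\zeta(1-\rho\zeta)^{-\mu},\qquad0<\rho<1,\quad\mu\in\{2,1+i\}.
\]
Since $|\mu-1|=1$, the function
$\zeta f'/f=(1+(\mu-1)\rho\zeta)/(1-\rho\zeta)$ maps $B(0,1/\rho)$ onto a
half-plane with $0$ on its boundary. By \v Spa\v cek's criterion
\cite[Section 2.7]{Du}, $f$ is spirallike, hence univalent, in that disc. For
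$\mu=2$ it is starlike.

Put $\alpha=\mu p/2$ and $\beta=\bar\mu(p-2)/2$. On the unit circle,
\[
|f|^{p-2}f\,\bar\zeta=(1-\rho\zeta)^{-\alpha}(1-\rho\bar\zeta)^{-\beta},
\]
so that
\[
J_p(f)=\sum_{n\ge0}\frac{(\alpha)_n(\beta)_n}{n!^2}\rho^{2n}={}_2F_1(\alpha,\beta;1;\rho^2).
\]
We use the formulas of Gauss and Euler \cite[Section 2.2]{AAR}:
\begin{gather*}
\lim_{x\uparrow1}{}_2F_1(\alpha,\beta;1;x)
=\frac{\Gamma(1-\alpha-\beta)}{\Gamma(1-\alpha)\Gamma(1-\beta)}
\quad\text{if }\Re(\alpha+\beta)<1,\\
{}_2F_1(\alpha,\beta;1;x)=(1-x)^{1-\alpha-\beta}\,{}_2F_1(1-\alpha,1-\beta;1;x).
\end{gather*}

For $1<p<2$ choose $\mu=2$, so that $\alpha=p$ and $\beta=p-2\in(-1,0)$. The
coefficients with $n\ge1$ are negative and of order $n^{2p-4}$. If $p\ge3/2$,
then $J_p(f)\to-\infty$ as $\rho\uparrow1$. If $p<3/2$, the limit is
$\Gamma(3-2p)/(\Gamma(1-p)\Gamma(3-p))<0$.

For $p>2$ choose $\mu=1+i$, so that $\alpha+\beta=p-1+i$. As $\rho\uparrow1$,
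\[
J_p(f)\sim\frac{\Gamma(p-2+i)}{\Gamma(\alpha)\Gamma(\beta)}\,(1-\rho^2)^{2-p-i}.
\]
The constant is nonzero, and the argument of the last factor tends continuously
to infinity. Hence $\Re J_p(f)<0$ for some $\rho$.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

The proof of Theorem \ref{thm:asymp} uses two lemmas. In both, we identify
$(x_1,x_2)$ with $x_1+ix_2$, put $\delta=\eps/\sqrt2$, and work in one of two
settings:
\begin{itemize}
\item[(H)] the half-plane $\{x_2>0\}$, with $h=x_2$ and starting point $(-\delta,\delta)$;
\item[(Q)] the quadrant $\{x_1,x_2>0\}$, with $h=x_1x_2$ and starting point $(\delta,\delta)$.
\end{itemize}
Under $\Pb$, the process $W$ is a Brownian motion from the starting point. Let
$\Q$ be the Doob $h$-transform of this motion killed on $\{h=0\}$. Under $\Q$
the two coordinates are independent, and each coordinate that appears in $h$ is
a three-dimensional Bessel process. Thus $|W|$ is a Bessel process started at
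$\eps$, of dimension $4$ in (H) and $6$ in (Q).

For a subdomain $\Omega$ containing the starting point, and for $r>\eps$, let
$q_\Omega(r)$ be the $\Q$-probability that $W$ remains in $\Omega$ at all times
before $|W|$ first equals $r$. Constants in $O(\cdot)$ are absolute, and those
in $O_\kappa(\cdot)$ depend only on $\kappa$.

\begin{lem}\label{lem:clock}
Let $\Omega$ be bounded and $0<\kappa\le1/2$. Let $\tau,\tau'$ be the exit times
from $\Omega$ of $W$ and of an independent copy $W'$. Then, under $\Pb$,
\begin{align*}
\frac{\pi}{2\eps^2}\,\E(\tau\wedge\tau')&=(1+O(\kappa))\int_\eps^\infty q_\Omega(r)^2\,\frac{dr}r+O_\kappa(1)&&\text{in (H)},\\
\frac{\pi}{2\eps^2}\,\E(\tau)&=(1+O(\kappa))\int_\eps^\infty q_\Omega(r)\,\frac{dr}r+O_\kappa(1)&&\text{in (Q)}.
\end{align*}
\end{lem}

\begin{proof}
By scaling we may take $\eps=1$. In (Q), put $X=W$ and $T=\tau$. In (H), put
$X=(\Im W,\Im W')$ and $T=\tau\wedge\tau'$, and let $\Q$ act independently on
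the two copies. In both cases $X$ is, under $\Pb$, a planar Brownian motion
from $(\delta,\delta)$. It is bounded and lies in the quadrant before time $T$.
The density of $\Q$ with respect to $\Pb$ at time $T$ is the product of the two
coordinates of $X_T$, divided by $\delta^2$.

For $z=re^{i\vartheta}$ in the quadrant, set
\[
\Psi(z)=x_2^2+\frac2\pi\Im(z^2\log z)
=\frac4\pi x_1x_2\log r+r^2\Bigl(\sin^2\vartheta+\frac2\pi\vartheta\cos2\vartheta\Bigr).
\]
Then $\frac12\Delta\Psi=1$. The last bracket vanishes at $\vartheta=0$ and
$\vartheta=\pi/2$. Hence $\Psi=0$ on the axes, and
$\Psi=x_1x_2(\frac4\pi\log r+O(1))$ inside the quadrant. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\E(T)=\E(\Psi(X_T))-\Psi(X_0)=\frac2\pi\,\E_\Q(\log|X_T|)+O(1).
\end{equation}

Next we compare radii with time. Let $\varrho$ be a Bessel process of dimension
$4$ or $6$ started at $1$, and put $\ell(t)=\frac12\log(1+t)$. The submartingale
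$\varrho_t^2$ has mean at most $1+6t$. The supermartingale $1/\varrho_t$ has
mean at most $C(1+t)^{-1/2}$. By the maximal inequalities, the variables
\[
Y_k=\sup\bigl\{|\log\varrho_t-\ell(t)|:2^k\le1+t\le2^{k+1}\bigr\},\qquad k\ge0,
\]
exceed $x$ with probability at most $Ce^{-x}$. Therefore
$Y=\sum_k(Y_k-\kappa k\log\sqrt2)^+$ has mean $O_\kappa(1)$, and
\begin{equation}\label{eq:clock}
(1-\kappa)\ell(t)-Y\le\log\varrho_t\le\log\max_{u\le t}\varrho_u\le(1+\kappa)\ell(t)+Y
\qquad\text{for all }t\ge0 .
\end{equation}

Put $H=\log\max_{t\le\tau}|W_t|$, and define $H'$ likewise from $W'$. These
variables are bounded. Let $H^*=H$ in (Q) and $H^*=H\wedge H'$ in (H). Apply
\eqref{eq:clock} under $\Q$ to $|X|$, and in (H) also to $|W|$ and $|W'|$. Since
$\ell$ is increasing, both $\log|X_T|$ and $H^*$ differ from $\ell(T)$ by at
most $\kappa\ell(T)$ plus a variable of mean $O_\kappa(1)$. Thus
\[
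\E_\Q(\log|X_T|)=(1+O(\kappa))\,\E_\Q(H^*)+O_\kappa(1).
\]
Finally, $\E_\Q(H^*)$ equals $\int_1^\infty q_\Omega\,dr/r$ in (Q). By
independence it equals $\int_1^\infty q_\Omega^2\,dr/r$ in (H). Substituting in
\eqref{eq:dynkin} finishes the proof.
\end{proof}

The second lemma is the distortion estimate of Ahlfors--Warschawski type.

\begin{lem}\label{lem:avoid}
There are absolute constants $\kappa_0,C>0$ with the following property. Let
$0<\kappa\le\kappa_0$ and $r>\eps$. Let $G\ge0$ be convex and
$\kappa$-Lipschitz on $[-r,r]$, with $G(0)=0$. Suppose that, within $B(0,r)$,
the subdomain $\Omega$ is given by the inequalities below, and define $A$
accordingly:
\begin{align*}
\text{in (H):}&\quad x_2>G(x_1),&
A&=\frac1\pi\int_\eps^r\frac{G(\rho)+G(-\rho)}{\rho^2}\,d\rho;\\
\text{in (Q):}&\quad x_2>G(x_1),\ x_1>G(x_2),&
A&=\frac8\pi\int_\eps^r\frac{G(\rho)}{\rho^2}\,d\rho .
\end{align*}
Then $|\log q_\Omega(r)+A|\le C\kappa(1+A)$.
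\end{lem}

\begin{proof}
\emph{Step 1: reduction to polar coordinates.} The graph of $G$ over $x_1>0$
has a polar equation $\vartheta=b(\rho)$ with $b$ continuous and nondecreasing.
We have $\tan b(\rho)=G(x)/x$ at $x=\rho\cos b(\rho)\in[\rho/2,\rho]$, so
\[
(1-\kappa)\frac{G(\rho/2)}{\rho/2}\le b(\rho)\le\frac{G(\rho)}\rho\le\kappa .
\]
Replacing $G(\rho)/\rho$ by $b(\rho)$ therefore changes $A$ by
$O(\kappa(1+A))$. The same applies to the branch over $x_1<0$.

The map $z\mapsto z^2$ sends the conditioned process of (Q) to a time change of
the conditioned process in the half-plane, because $\Im z^2=2x_1x_2$. It
replaces $b(\rho)$ by $2b(\sqrt\rho)$ on each of the two sides, and
\[
\frac1\pi\int_{\eps^2}^{r^2}4b(\sqrt\rho)\frac{d\rho}\rho=\frac8\pi\int_\eps^rb(\rho)\frac{d\rho}\rho .
\]

Now pass to the variable $\zeta=\log z=s+i\vartheta$. After renaming $2\kappa$
as $\kappa$, it is enough to treat the following situation. The domain is
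\[
\Sigma=\{b_0(s)<\vartheta<\pi-b_1(s)\},
\]
where $b_0,b_1$ are continuous and nondecreasing with values in $[0,\kappa]$.
The starting point is $\zeta_0=s_0+i\vartheta_0$ with
$\vartheta_0\in[\pi/4,3\pi/4]$. The target is the line $s=s_1>s_0$, beyond
which we extend $b_0,b_1$ as constants. Finally,
$A=\frac1\pi\int_{s_0}^{s_1}(b_0+b_1)\,ds$.

\emph{Step 2: two comparison domains.} Fix a smooth probability density $\chi$
supported in $[0,1]$, and put $b_j^\pm(s)=\int b_j(s\pm v)\chi(v)\,dv$. Then
$b_j^-\le b_j\le b_j^+$, and $\int_{s_0}^{s_1}|b_j^\pm-b_j|\le\kappa$. The
functions $b_j^\pm$ and their first two derivatives are $O(\kappa)$.

Let $P^\pm$ be the bounded harmonic function in the strip $0<\vartheta<\pi$
with boundary values $-b_0^\pm$ on $\vartheta=0$ and $b_1^\pm$ on
$\vartheta=\pi$. The gradient estimate for $C^2$ boundary data gives
$|P^\pm|+|\nabla P^\pm|\le C_0\kappa/2$, with $C_0$ absolute. Assume that
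$C_0\kappa\le1/2$, and choose $F^\pm$ holomorphic in the strip with
\[
\Im F^\pm=\vartheta+(1\pm C_0\kappa)P^\pm .
\]
Then $|(F^\pm)'-1|\le C_0\kappa$ and $|\Im F^\pm-\vartheta|\le C_0\kappa$.

On each vertical segment, $\Im F^\pm$ increases from
$-(1\pm C_0\kappa)b_0^\pm$ to $\pi+(1\pm C_0\kappa)b_1^\pm$, at a rate between
$1-C_0\kappa$ and $1+C_0\kappa$. So the domains
$\Sigma^\pm=\{0<\Im F^\pm<\pi\}$ satisfy
\[
\zeta_0\in\Sigma^+\subset\Sigma\subset\Sigma^- .
\]
By the Cauchy--Riemann equations, $\Re F^\pm$ varies by $O(\kappa)$ on each
vertical segment, and
\[
\frac d{ds}\,\frac1\pi\int_0^\pi\Re F^\pm(s+i\vartheta)\,d\vartheta
=1+\frac{1\pm C_0\kappa}\pi\,(b_0^\pm+b_1^\pm).
\]
Hence there are numbers $A^\pm=A+O(\kappa(1+A))$ such that, uniformly in
$\vartheta$,
\begin{equation}\label{eq:advance}
\Re F^\pm(s_1+i\vartheta)-\Re F^\pm(\zeta_0)=d^\pm+O(\kappa),\qquad
d^\pm:=s_1-s_0+A^\pm .
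\end{equation}

\emph{Step 3: the probabilities.} Fix one of the two signs and drop it from $F$
and $d$. Run an ordinary Brownian motion from $\zeta_0$. Let $\mathcal E$ be
the event that it reaches $s=s_1$ before leaving $\Sigma^\pm$, and let
$s_1+i\Theta$ be the point reached. By the definition of $\Q$ and conformal
invariance, the conditioned probability for $\Sigma^\pm$ is
\[
q^\pm=\frac{e^{s_1-s_0}}{\sin\vartheta_0}\,\E(\sin\Theta;\mathcal E).
\]
The harmonic function $\Im e^{F}$ is bounded in $\Sigma^\pm\cap\{s<s_1\}$ and
vanishes on $\partial\Sigma^\pm$. Optional stopping and \eqref{eq:advance} give
\[
\E\bigl(\sin\Im F(s_1+i\Theta);\mathcal E\bigr)=(1+O(\kappa))\,e^{-d}\sin\vartheta_0 .
\]
On $\mathcal E$, the image of the path under $F$ advances horizontally by at
least $d-O(\kappa)$ without leaving a strip of width $\pi$. This image is a
time-changed Brownian motion, so $\Pb(\mathcal E)=O(e^{-d})$. Since
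$|\sin\Theta-\sin\Im F(s_1+i\Theta)|\le C_0\kappa$, we obtain
$q^\pm=(1+O(\kappa))e^{-A^\pm}$. The probability for $\Sigma$ lies between
$q^+$ and $q^-$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymp}]
Fix a small $\kappa>0$. Choose $r_0<r_*/4$ such that $g$ is $\kappa$-Lipschitz
on $[-2r_0,2r_0]$, and let $\eps$ be small compared with $r_0$. All the domains
below have diameter bounded independently of $\eps$. So the range $r\ge r_0$
contributes a bounded amount, as $\eps\to0$, to the integrals in Lemma
\ref{lem:clock} and to $\I_b(\eps)$. By \eqref{eq:I}, bounded terms are
$o(\I_b(\eps))$. Also by \eqref{eq:I}, multiplying $b$ by $1+O(\kappa)$
multiplies $\I_b$ by $1+O(\kappa)$.

\emph{The formula for $N$.} Use coordinates in the frame
$(\mathbf t,\mathbf n)$ centered at the point $-\eps$. Then $K+a$ lies in
$\{x_2>0\}$ and is given near the center by $x_2>g(x_1)$. The Brownian starting
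point is $(-\delta,\delta)$, so we are in setting (H). With $b=2\xi+2\eta$,
Lemma \ref{lem:avoid} gives, for $\eps<r\le r_0$,
\[
q_{K+a}(r)^2=\exp\Bigl(-\frac{1+O(\kappa)}\pi\int_\eps^rb(\rho)\frac{d\rho}\rho+O(\kappa)\Bigr).
\]
Lemma \ref{lem:clock} now yields
$N(a)=(1+O(\kappa)+o(1))\frac2\pi\eps^2\,\I_{2\xi+2\eta}(\eps)$.

\emph{The upper bound for $D$.} Use the same frame, centered at $-i\eps$.
Reflection in the imaginary axis exchanges the two coordinates. The starting
point is $(\delta,\delta)$, and the point $-\eps$ has coordinates
$(2\delta,0)$. Thus $L_a$ lies in the quadrant, and within distance $2r_0$ of
the center it is given by
\begin{equation}\label{eq:La}
x_2>g(x_1-2\delta),\qquad x_1>g(x_2-2\delta).
\end{equation}
The function $G(x)=g((x-2\delta)^+)$ satisfies the assumptions of Lemma
\ref{lem:avoid} for $r\le r_0$, and $G(x)\le g(x-2\delta)$. So, within
$B(0,r_0)$, the domain $L_a$ is contained in the domain of type (Q) defined by
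$G$. Moreover
\[
0\le\int_\eps^r\frac{g(\rho)-G(\rho)}{\rho^2}\,d\rho\le\frac{2\delta\kappa}\eps=\sqrt2\,\kappa .
\]
The two lemmas give
$D(a)\le(1+O(\kappa)+o(1))\frac2\pi\eps^2\,\I_{8\xi}(\eps)$.

\emph{The lower bound for $D$.} Put $c=g(-2\delta)=o(\delta)$ and
\[
\Omega=\{x\in B(0,r_0):x_1,x_2>0,\ x_2>g(x_1),\ x_1>g(x_2)\}.
\]
For $0<x<r_0$ we have $g(c+x-2\delta)\le c+g(x)$. Indeed, the left side is at
most $c$ when its argument is negative, and at most $g(x)$ otherwise. By
\eqref{eq:La}, $(c,c)+\Omega\subset L_a$.

Hence $D(a)$ is at least the mean exit time from $\Omega$, starting at
$(\delta-c,\delta-c)$. This point has modulus $\eps'\sim\eps$, and
$\I_{8\xi}(\eps')\sim\I_{8\xi}(\eps)$ directly from the definition. The two
lemmas, now with $G=g$, give
$D(a)\ge(1-O(\kappa)-o(1))\frac2\pi\eps^2\,\I_{8\xi}(\eps)$.

Letting $\eps\to0$ and then $\kappa\to0$ completes the proof.
\end{proof}

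\begin{proof}[Proof of Proposition \ref{prop:small}]
We begin with a computation common to both parts. Let $U=rU_0$. In part (1),
$U_0=\mathbb D$ and $V=f(\mathbb D)$. In part (2), $p=1$ and $U_0=B(1/2,1)$,
and for the moment $V$ is the slit plane $\mathbb C\setminus(-\infty,-1]$.
Constants may now depend on $p$ and $V$.

Let $(X,\sigma)$ and $(Y,\tau)$ be the exit pairs of one path from $U$ and $V$.
Let $(X',\sigma')$ be an independent copy of $(X,\sigma)$, and put
\[
\Delta=\E\bigl(|Y-X'|^p-|Y-X|^p+|\tau-\sigma'|^{p/2}-|\tau-\sigma|^{p/2}\bigr).
\]
In part (1), $\Delta$ is the quantity to be expanded. In part (2), the
integrand is bounded by $|X-X'|+|\sigma-\sigma'|^{1/2}$, whatever the outer
domain. By dominated convergence, $\Delta$ is the limit as $M\to\infty$ of
$\Ti_1-\Ts_1$ for the pair $(U,V\cap B(0,M))$. So in part (2) it suffices to
show that $\Delta<0$ for small $r$.

For $x,y$ near $0$, define
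\[
G(x,y)=\E_x\bigl(|Z_{\tau_V}-y|^p-|Z_{\tau_V}|^p\bigr),\qquad
k(x)=\E_x\bigl(\tau_V^{p/2-1}\bigr).
\]
The function $G$ is smooth near $(0,0)$: it is harmonic in $x$, and its
integrand and all the $y$-derivatives of the integrand are bounded on
$\partial V$. For $t>0$ and $s\in\mathbb R$,
\[
\Bigl||t+s|^{p/2}-t^{p/2}-\tfrac p2\,t^{p/2-1}s\Bigr|
\le C\bigl(s^2t^{p/2-2}+|s|^{p/2+2}t^{-2}\bigr).
\]
By comparison with discs, all negative moments of $\tau_V$ are bounded
uniformly for starting points near $0$. In part (1) the same holds for positive
moments, and in part (2) none is needed. The strong Markov property at $\sigma$
therefore gives
\begin{equation}\label{eq:Delta}
\Delta=\E\bigl(G(X,X')-G(X,X)\bigr)+\frac p2\,\E\bigl((\sigma-\sigma')k(X)\bigr)+O(r^4).
\end{equation}
In the Taylor expansion of $G$, terms that depend on $x$ alone or on $y$ alone
contribute nothing to \eqref{eq:Delta}. Note also that $\E(X)=0$.

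\emph{Part (1).} Here $X$ is uniform on the circle of radius $r$ and
independent of $\sigma$, so the time term in \eqref{eq:Delta} vanishes. We have
$\nabla_yG(x,0)=-pH(x)$, where $H(x)=\E_x(|Z_{\tau_V}|^{p-2}Z_{\tau_V})$. Hence
\[
\Delta=\frac{pr^2}2\operatorname{div}H(0)+O(r^3)=p\,r^2\,\Re\,\partial_zH(0)+O(r^3).
\]
The function $H\circ f$ is the Poisson integral of $|f|^{p-2}f$. Since
$f'(0)=1$, it follows that $\partial_zH(0)=J_p(f)$.

\emph{Part (2).} Here $Y\le-1$, so
\[
|Y-y|-|Y|=y_1+\frac{y_2^2}{2|Y|}+O(|y|^3).
\]
For a real starting point $x>-1$, the map $\sqrt{z+1}$ shows that
$|Z_{\tau_V}|$ has the law of $1+(1+x)\mathsf C^2$, with $\mathsf C$ a standard
Cauchy variable. Thus
\[
\E_x\bigl(|Z_{\tau_V}|^{-1}\bigr)=\frac1{1+\sqrt{1+x}} .
\]
By symmetry about the real axis, the gradient of the left side at $0$ is
$(-1/8,0)$. So the only mixed term of degree at most $3$ in the expansion of
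$G$ is $-x_1y_2^2/16$.

Next, $k(x)=\sqrt{2/\pi}\int_0^\infty\E_x(e^{-v^2\tau_V/2})\,dv$. The integrand
solves $\partial_1^2u+\partial_2^2u=v^2u$ and decays exponentially in $v$,
uniformly near $0$. By interior estimates, $k$ is smooth near $0$. Scaling
about $-1$ gives $k(x)=k(0)/(1+x)$ for real $x$, so $\nabla k(0)=(-k(0),0)$.

By It\^o's formula,
\[
\E(X_1X_2^2)=\E(\sigma X_1)=\E\int_0^\sigma\Re Z_t\,dt=\frac3{32}r^3 .
\]
For the last equality, note that
$\frac14(1-|z-\frac12|^2)(\frac12+\Re z)$ vanishes on $\partial U_0$ and has
Laplacian $-2\Re z$. Now \eqref{eq:Delta} becomes
\[
\Delta=\frac3{64}\Bigl(\frac18-k(0)\Bigr)r^3+O(r^4).
\]

It remains to check that $k(0)>1/8$. The last zero of $\Im Z$ before time $t$
has the law of $t\mathsf A$, where $\mathsf A$ has the arcsine law, and it is
independent of $\Re Z$. If $\Re Z\le-1$ at that zero, then $\tau_V\le t$. With
$\mathsf N$ a standard normal variable independent of $\mathsf A$, we get
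\[
k(0)=\int_0^\infty\Pb(\tau_V\le v^{-2})\,dv
\ge\E\bigl(\sqrt{\mathsf A}\,\mathsf N^+\bigr)
=\frac2\pi\cdot\frac1{\sqrt{2\pi}}>\frac14 .\qedhere
\]
\end{proof}

\section{Conclusion and further directions}

For domains in $\K$, convexity guarantees an initial range of shifts in which
the same-path coupling is cheaper. It neither forces a transition nor limits
their number. The comparison for nested domains is valid at $p=2$ only. We
finish with a remark on the cost and with the questions that remain open.

\subsubsection*{The weight of time}

For the cost $|z-w|^2+\lambda|t-s|$ with $\lambda>0$, the computation behind
Theorem \ref{thm:source} replaces the level $3$ in \eqref{eq:sign} by
$1+2/\lambda$. The domain of Theorem \ref{thm:main} with $J=[0,4]$ therefore
has infinitely many transitions for all $\lambda>2/3$ at once. If
$\lambda<2/3$, Theorem \ref{thm:noncritical} and Corollary \ref{cor:four} show
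that transitions cannot accumulate at $a=1$ for any $K\in\K$ with a tangent at
$-1$.

\subsubsection*{The earliest transition}

Let $a_0$ be the largest number such that $\iota>0$ on $[0,a_0)$ for every
$K\in\K$. Theorem \ref{thm:lower} gives $a_0\ge1-1/\sqrt5$, and we do not claim
that this is sharp. Tall rectangles show that $a_0$ is at most the threshold of
the strip, whose numerical value in \cite{B} is about $0.852$. Is the strip
extremal?

\subsubsection*{Additional symmetry or smoothness}

If $K$ is also symmetric about the real axis, then it has either a corner at
$-1$ or contact angle $0$, so the construction of Section \ref{sec:many} does
not apply. Proposition \ref{prop:square} shows that such a domain may have no
transition. We do not know whether it can have more than one. We also do not
know whether, for a $C^\infty$ boundary, transitions can accumulate at a point
$a<1$.

\end{document}
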